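# Telegraph Noise and Fastest Relaxation in the Stochastic Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequence of winning sides in the Minority Game in which winners keep their decision and losers reverse it with probability $p$. For every odd number $N$ of players and $0<p<1$, this sequence is shown to be exactly the output of a one-bit modulator driven by a single telegraph signal. For $p=2x/N$ and $N\to\infty$ we obtain its stationary autocorrelation at all lags and the limiting spectrum of the transition matrix. The relaxation rate, defined by the second largest modulus of an eigenvalue, tends to $x$ for $x\le\pi$ and to $x-\sqrt{x^2-\pi^2}$ for $x\ge\pi$. Its supremum over all $p$ tends to $\pi$ and is approached only for $p\sim2\pi/N$. For fixed $p$ the relaxation time grows exponentially with $N$, and the exponent is given.

## I. Introduction

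In the Minority Game [1], players repeatedly choose between two sides and are rewarded for picking the less crowded one. The only public record of the game is the sequence of winning sides, so it is natural to ask what kind of time series a given strategy produces.

We consider the strategy of Reents, Metzler and Kinzel [2], which has the following rules:

- Each of $N=2n-1$ players holds a decision $\sigma_i(t)=\pm1$.
- The majority sign is $S(t)=\operatorname{sign}\sum_i\sigma_i(t)$. Players with $\sigma_i(t)=S(t)$ lose.
- Winners repeat their decision. Losers reverse theirs independently with probability $p$, where $0<p<1$.

Ref. [2] found the stationary state for $p=2x/N$, $N\to\infty$, with a global loss $\sigma^2=\langle(\sum_i\sigma_i)^2\rangle=1+4x+4x^2/3$. The dynamics and the relaxation time were left open there. Metzler [3] computed the one-step autocorrelation of $S(t)$, and Metzler and Horn [4] approximated the sequence by giving the majority a fixed probability of repeating. Dhar, Sasidevan and Chakrabarti [5] noted that balancing the two sides takes a time of order $\sqrt N$, and shortened it by announcing the size of the majority.

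For $N\to\infty$ the model is an oscillating random walk [6], whose invariant measures are well understood [7]. Convergence rates of walks with bounded jumps have been obtained by spectral methods in Ref. [8].

Two questions do not seem to have been raised. Which process is $S(t)$? And for which $p$ does the game forget its past most quickly? We answer the first for all $N$ and $p$, and the second for $N\to\infty$.

## II. The Model

We put $q=1-p=e^{-\tau}$. As in Ref. [2], the state is the half-integer $K(t)=\frac12\sum_i\sigma_i(t)$. The majority has $M=N/2+|K|$ members, so $n\le M\le N$. The probability of a step from $\ell$ to $k$ is

$$
W_{k\ell}=\binom{M}{j}p^jq^{M-j},\qquad M=\frac N2+|\ell|,\quad j=(\ell-k)\operatorname{sign}\ell. \tag{1}
$$

The chain is irreducible and aperiodic, so $1$ is a simple eigenvalue of $W$. Let $\rho$ be the largest modulus of the other eigenvalues. We define the relaxation rate by

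$$
\gamma=-\ln\rho=-\lim_{t\to\infty}\frac1t\ln\|W^t-W^\infty\|. \tag{2}
$$

It will be useful to write $W=B+C$, where $B$ contains the steps that keep the sign of $K$ and $C$ those that change it. The matrix $B$ is triangular in the order of $|k|$, and its diagonal contains each of $q^n,\dots,q^N$ twice.

If $Np/2\to x\in(0,\infty)$, the jump $j$ becomes a Poisson variable with mean $x$. We denote the resulting matrix on all half-integers by $W^P=B^P+C^P$. This chain is also irreducible and aperiodic, and it has a stationary distribution [2].

## III. Representation for all probabilities

A telegraph signal with rate $a$ is a function $V(s)=\pm1$ that changes sign at the times of a Poisson process with rate $a$ [9]. We take it to be right-continuous.

Fix the initial decisions. Let $V(0)=S(0)$, and let the first sign change of $V$ occur after a sum of independent exponential times with rates $n\tau,(n+1)\tau,\dots,M(0)\tau$. From then on let $V$ be a telegraph signal with rate $n\tau$. If $M(0)=n$, it is a telegraph signal from the start.

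*For all odd $N$ and $0<p<1$, the game and the signal can be constructed together so that, almost surely, for $t=0,1,2,\dots$*

$$
S(t)=\operatorname{sign}D(t),\qquad
D(t+1)=qD(t)-S(t)+\frac{\tau}{p}\int_0^1q^{1-s}V(t+s)\,ds. \tag{3}
$$

*Here $D(0)=0$, and $\operatorname{sign}D(t)$ is read as $V(t)$ when $D(t)=0$.*

Eq. (3) describes a sigma-delta modulator with a leaky integrator [10]. It is deterministic once $V$ is given, and the number of players enters only through the law of $V$.

To prove it, we realize two dynamics as paths through one random field. The use of two time parameters is borrowed from the theory of bandit processes [11]. The obstacle here is that moves towards the two sides do not commute, and the following field is designed to remove it.

Give each player an independent Poisson process of unit intensity on $\mathbb R\times(0,\infty)$. For $u,v\ge0$, consider the lowest point of player $i$ above the window $[-u,1+v]$. We set $\sigma_i(u,v)$ equal to

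- $-1$ if this point lies to the left of $0$,
- $+1$ if it lies to the right of $1$,
- the initial decision of the player otherwise.

Then $K(u,v)=\frac12\sum_i\sigma_i(u,v)$ is nonincreasing in $u$ and nondecreasing in $v$.

Now let the window grow at one end at a time, so that its length at time $s$ is $e^{\tau s}$. The growing end may change at stopping times, finitely often in any bounded interval. At each such time the parts not yet uncovered are fresh Poisson processes, by the strong Markov property. Hence, if newly uncovered points are labelled by the current window length, they again form independent Poisson processes of unit intensity.

The lengths $a>1$ at which a new lowest point appears are the record times of such a process. They form a Poisson process with intensity $da/a$ [12]. Thus, for any such rule of growth, the players are called by independent Poisson clocks with rate $\tau$. A player who is called takes the value $-1$ if the window is growing to the left, and $+1$ otherwise.

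We compare two rules.

- **First rule.** At each integer time $t$, inspect $K(u_t,v_t)$. Grow to the left for one time unit if it is positive, and to the right if it is negative. Each loser then changes sides with probability $1-e^{-\tau}=p$, and winners stay. This is the game.
- **Second rule.** Inspect the sign continuously. Call the path $(\bar u(s),\bar v(s))$ and the sign $V(s)$. Members of the majority leave one at a time, each at rate $\tau$. After the first sign change the majority always has $n$ members, and every departure changes the sign. So $V$ has the law stated above.

At an integer time $t$ the two windows have the same length. Suppose that $\bar u(t)>u_t$, so that $\bar v(t)<v_t$. Let $s<t$ be the last time at which $\bar u(s)=u_t$. The second window grows to the left just after $s$, hence $K(u_t,\bar v(s))>0$. Since $\bar v(s)<v_t$, monotonicity gives $K(u_t,v_t)>0$.

In the same way, $\bar u(t)<u_t$ implies $K(u_t,v_t)<0$. If $\bar u(t)=u_t$, the windows coincide and $S(t)=V(t)$. Therefore $S(t)$ is the sign of

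$$
D(t)=\frac{2q^t}{p}\,[\bar u(t)-u_t]
=\frac{q^t}{p}\left[\int_0^t\tau q^{-s}V(s)\,ds-\sum_{r=0}^{t-1}p\,q^{-r-1}S(r)\right]. \tag{4}
$$

The second expression is obtained by subtracting $u_t-v_t$ from $\bar u(t)-\bar v(t)$. It satisfies the recursion (3), which completes the proof.

## IV. Solution for small probabilities

For the Poisson chain $W^P$ the modulator reduces to rounding. Let

$$
L(t)=\sum_{r=0}^{t-1}S(r),\qquad X(t)=\int_0^tV(s)\,ds,
$$

where $V$ is a telegraph signal with rate $x$. The lead $L(t)$ is the difference between the numbers of rounds lost by the two sides, and $X$ is the telegraph process of Goldstein and Kac [9].

*In the stationary state of $W^P$, the whole sequence $L(0),L(1),\dots$ has the law of*

$$
L(t)=\text{the integer with the parity of }t\text{ that is nearest to }U+X(t). \tag{5}
$$

*Here $U$ is uniform on $[-1,1]$ and independent of $V$, and $V(0)=\pm1$ with equal probability.*

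To see this, start from $K(0)=\frac12$ and use the field $K(u,v)=\frac12-P_1(u)+P_2(v)$ with $u+v=s$. Here $P_1,P_2$ are independent Poisson processes with rate $x$. The comparison of Sec. III applies unchanged and gives $S(t)=\operatorname{sign}D(t)$ with $D=X-L$.

Put $\Delta(t)=D(t)-S(t)=X(t)-L(t+1)$. If $|D(t)|\le2$, then $|\Delta(t)|\le1$, and hence $|D(t+1)|\le2$. By induction $|\Delta(t)|\le1$ for all $t$. Consequently $L(t+1+r)-L(t+1)$ is an integer with the parity of $r$ within distance $1$ of $\Delta(t)+X(t+r)-X(t)$.

The averages of $e^{i\theta X(t)}$ with prescribed $V(0)$ and $V(t)$ are the elements of

$$
\exp\left[t\begin{pmatrix}-x+i\theta&x\\x&-x-i\theta\end{pmatrix}\right]. \tag{6}
$$

The generator has eigenvalues $-x\pm\sqrt{x^2-\theta^2}$, so (6) tends to zero for real $\theta\ne0$. Taking $\theta=\pi m$ with integer $m$ shows that $(X(t)\bmod2,V(t))$ becomes uniformly distributed. Since $\Delta(t)\equiv X(t)-t-1\pmod 2$, the same holds for $(\Delta(t),V(t))$ on $[-1,1]\times\{\pm1\}$. Ties in the rounding have probability zero in this limit, and the chain tends to its stationary state. This proves (5).

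The correlations follow at once. Given $X(t)$, the rounded value has mean $X(t)$. With $b=(X(t)-t)\bmod2$, its variance is

$$
b(2-b)=\frac23-\frac4{\pi^2}\sum_{m\ge1}\frac{\cos\pi mb}{m^2}.
$$

We write $\omega_m=\sqrt{x^2-\pi^2m^2}$, which is imaginary for $\pi m>x$. From (6) and $\langle V(0)V(s)\rangle=e^{-2xs}$, the stationary variance $\Lambda(t)=\langle L(t)^2\rangle$ is

$$
\Lambda(t)=\frac tx-\frac{1-e^{-2xt}}{2x^2}+\frac23
-\frac{4e^{-xt}}{\pi^2}\sum_{m\ge1}\frac{(-1)^{mt}}{m^2}\left(\cosh\omega_mt+x\,\frac{\sinh\omega_mt}{\omega_m}\right). \tag{7}
$$

For every $t\ge1$ the autocorrelation is then

$$
\langle S(0)S(t)\rangle=\tfrac12\left[\Lambda(t+1)-2\Lambda(t)+\Lambda(t-1)\right]. \tag{8}
$$

The exponentials in (7) are powers of the numbers

$$
\lambda_m^\pm=(-1)^m\exp\left(-x\pm\sqrt{x^2-\pi^2m^2}\right),\qquad m=0,1,2,\dots \tag{9}
$$

Since $W$ is not a normal matrix, it takes a separate argument to relate these numbers to the eigenvalues of the finite game.

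*If $N\to\infty$ and $Np/2\to x\in(0,\infty)$, the spectrum of $W$ converges in Hausdorff distance to the union of the points (9) and the interval $J=[e^{-2x},e^{-x}]$. Exactly one eigenvalue, counted with multiplicity, tends to $\lambda_0^+=1$.*

**Passage to the limit.** Fix $0<\varepsilon<1-e^{-x}$, and let $\Omega$ be the set of complex $\lambda$ at distance more than $\varepsilon$ from $J$. Choose $R>1$ with $e^{2x/R}-1<\varepsilon/2$. We work in the Hilbert space $\mathcal H$ of sequences with $\sum_k|\mu_k|^2R^{2|k|}<\infty$. In its orthonormal basis, matrix elements are multiplied by $R^{|k|-|\ell|}$. On the states $|\ell|>N/2$ we let $B$ act as multiplication by $q^N$ and $C$ as zero. For large $N$ this adds no eigenvalue in $\Omega$.

A jump of size $j$ has probability at most $(Np)^j/j!$. The part of $B$ with a given $j\ge1$ is therefore a weighted shift of norm at most $(Np/R)^j/j!$. So $B$ differs from a diagonal matrix with entries in $[q^N,q^n]$ by at most $e^{Np/R}-1$ in norm.

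It follows that $\|(\lambda-B)^{-1}\|\le4/\varepsilon$ on $\Omega$ for large $N$, and the same bound holds for $B^P$. The columns of $B$ converge, so $B\to B^P$ strongly, and the resolvents converge strongly too.

An element of $C$ has $j=|k|+|\ell|$ and is at most $(NpR)^j/j!$. There are $2j$ elements for each $j$. By dominated convergence, $C\to C^P$ in the sum of the absolute values of the elements, and hence in trace norm.

The Fredholm determinants $\det[1-(\lambda-B)^{-1}C]$ are thus uniformly bounded on $\Omega$ and converge to the corresponding determinant for $W^P$. The convergence is locally uniform by Vitali's theorem. The zeros of such a determinant are the eigenvalues of $B+C$, with their algebraic multiplicities [13]. The limit is not identically zero, because it tends to $1$ at infinity and $\Omega$ is connected. By Hurwitz's theorem, the eigenvalues of $W$ in $\Omega$ converge to those of $W^P$, with multiplicities.

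**Eigenvalues of the limit.** Let $\lambda\in\Omega$ and $\varphi(\zeta)=e^{x(\zeta-1)}$. By the choice of $R$, we have $\varphi(\zeta)\ne\lambda$ for $|\zeta|\le1/R$. For $\mu\in\mathcal H$, the functions $g_\pm(\zeta)=\sum_{j\ge0}\mu_{\pm(j+1/2)}\zeta^j$ are analytic in $|\zeta|<R$. The equation $W^P\mu=\lambda\mu$ reads

$$
\frac{g_+(\zeta)}{\varphi(\zeta)-\lambda}=-\frac{g_-(1/\zeta)}{\zeta\,[\varphi(1/\zeta)-\lambda]},\qquad \frac1R<|\zeta|<R. \tag{10}
$$

The two sides define one meromorphic function in the plane, which vanishes at infinity. If $\mu\neq0$, it must have a pole, by Liouville's theorem. A pole can only lie in the annulus, at a point where

$$
\varphi(\zeta)=\varphi(1/\zeta)=\lambda. \tag{11}
$$

Conversely, any solution of (11) lies in the annulus. Then $\mu\mapsto\sum_k\mu_k\zeta^{k-1/2}$ is a bounded functional and a left eigenvector of $W^P$, so the determinant vanishes at $\lambda$.

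The first equality in (11) means $x(\zeta-1/\zeta)=2\pi im$ with integer $m$. Hence $x\zeta=i\pi m\pm\omega_m$, which gives exactly the values (9).

The eigenvalue $1$ is algebraically simple. Indeed, vectors in $\mathcal H$ are summable, and every summable invariant vector is a multiple of the stationary distribution. That distribution is not in the range of $W^P-1$, because vectors in the range have sum zero.

**The interval.** For fixed $t$, the difference $\operatorname{tr}W^t-\operatorname{tr}B^t$ stays bounded, since the trace norm of $C$ does. The mean of $\lambda^t$ over the $N+1$ eigenvalues of $W$ therefore tends to $\int_1^2e^{-xut}\,du$.

All eigenvalues lie in the closed unit disc, and only boundedly many lie outside any neighborhood of $J$. So every limit of their empirical distribution is carried by $J$ and is determined by these moments. It is the law of $e^{-xu}$ with $u$ uniform on $[1,2]$, whose support is all of $J$. As $\varepsilon$ was arbitrary, the statement about the spectrum is proved.

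In particular, *for $Np/2\to x\in(0,\infty)$,*

$$
\gamma\to\gamma(x)=\begin{cases}x,&x\le\pi,\\[2pt] x-\sqrt{x^2-\pi^2},&x\ge\pi.\end{cases} \tag{12}
$$

For $x<\pi$, all points (9) with $m\ge1$ lie on the circle of radius $e^{-x}$. At $x=\pi$ the pair $\lambda_1^\pm$ collides on the negative axis, and beyond it $\lambda_1^+$ moves towards $-1$. The same critical damping is known for persistent walks on a circle [14].

## V. Solution for large probabilities

To show that $x=\pi$ is the best choice overall, we must exclude all other scalings of $p$. Very small probabilities are easy. The inequalities $(N+1)q^N\le\operatorname{tr}W\le1+N\rho$ give

$$
\rho\ge1-(N+1)p. \tag{13}
$$

For large probabilities the following holds.

*There are absolute constants $c$ and $y_0$ such that, whenever $Np\ge y_0$,*

$$
\gamma\le c\,\frac{\ln(Np)}{Np}. \tag{14}
$$

*For fixed $p\in(0,1)$ and $N\to\infty$,*

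$$
\ln\frac1\gamma=N\ln\frac{2-p}{2\sqrt{1-p}}+O(\ln^2N). \tag{15}
$$

**Alternating histories.** The probability that a majority of size $M$ is followed by a majority of size $M'$ on the opposite side is

$$
A(M,M')=\binom{M}{N-M'}q^{N-M'}p^{M+M'-N},\qquad n\le M,M'\le N.
$$

On the full range $0\le M,M'\le N$, this formula defines the Markov chain $M'=N-Z$, where $Z$ is binomial with parameters $(M,q)$. That chain is reversible with respect to

$$
w(M)=\binom NM\frac{q^{N-M}}{(1+q)^N}, \tag{16}
$$

as one sees by writing out $w(M)A(M,M')$. The law $w$ is binomial, with mean $M^*=N/(1+q)$ and variance at most $N/4$.

The restriction of $A$ to $M,M'\ge n$ therefore has real eigenvalues. By the Rayleigh principle, the largest one, $\alpha$, satisfies

$$
1-\alpha\le\frac{\langle[f(M')-f(M)]^2\rangle}{2\langle f(M)^2\rangle} \tag{17}
$$

for every nonzero $f$ that vanishes on $M<n$. The averages refer to the stationary chain on the full range. We use two test functions.

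Put $\beta=2\sqrt q/(1+q)$. Since $q^{N-M}\le q^{N/2}$ for $M<n$, the states $M<n$ have total weight at most $\beta^N/2$. Taking $f$ to be the indicator of $M\ge n$ gives

$$
1-\alpha\le\beta^N. \tag{18}
$$

Next let $Y=M-M^*$ and $h=M^*-N/2\ge Np/4$, and take $f=\max(h-|Y|,0)$. The difference $|f(M')-f(M)|$ is at most $|Y+Y'|$, and it vanishes unless $|Y|<h$ or $|Y'|<h$. Given $M$, the mean of $(Y+Y')^2$ is $p^2Y^2+Mpq$. Conditioning on $|Y|<h$ can only lower the mean of $Y^2$. By reversibility, the numerator of (17) is thus at most $\frac52Np\operatorname{prob}(|Y|<h)$.

The law $w$ is unimodal, with its mode within distance $1$ of $M^*$. For $h\ge10$, the range $h/2<|Y|<h$ contains on each side at most twice as many integers as the range $1\le|Y|\le h/2$. Hence $\operatorname{prob}(|Y|<h)\le3\operatorname{prob}(|Y|\le h/2)$, and the denominator of (17) is at least $\frac16h^2\operatorname{prob}(|Y|<h)$. This gives

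$$
1-\alpha\le\frac{240}{Np}\qquad\text{for }Np\ge40. \tag{19}
$$

**Upper bounds on the rate.** Let $T_t=\operatorname{tr}W^t-\operatorname{tr}B^t$. The elements of $B$ and $C$ are nonnegative, so for even $t$

$$
T_t\ge\operatorname{tr}C^t=2\operatorname{tr}A^t\ge2\alpha^t. \tag{20}
$$

We now bound $T_t$ from above in terms of $\gamma$. Let $y=Np\ge40$, and multiply the matrix elements by $R^{|k|-|\ell|}$, this time with $R=1+8/y$. This changes no determinant. The column sums of $B$ are then at most

$$
[1-p(1-1/R)]^n\le e^{-4y/(y+8)}<\tfrac14 .
$$

An element of $C$ acquires the factor $R^{j-2|\ell|}$, and the mean of $R^j$ is at most $e^{y(R-1)}=e^8$. The sum of all elements of $C$ is therefore at most $2e^8/(R-1/R)\le e^8y/4$.

Every matrix $G$ satisfies $|\det(1+G)|\le\exp\sum_{k,\ell}|G_{k\ell}|$. We apply this to $G=-z(1-zB)^{-1}C$ with $|z|=2$, for which the sum is at most $e^8y$. The function

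$$
\Phi(z)=\frac{\det(1-zW)}{(1-z)\det(1-zB)}
$$

is analytic in $|z|\le2$, so $\ln|\Phi|\le e^8y$ throughout this disc by the maximum principle. It has no zero in $|z|<r=\min(2,e^\gamma)$, where

$$
\ln\Phi(z)=-\sum_{t\ge1}(T_t-1)\frac{z^t}{t}.
$$

Carathéodory's inequality states that an analytic function on $|z|<r$ which vanishes at $0$ and has real part at most $a$ has Taylor coefficients of modulus at most $2ar^{-t}$. Hence

$$
T_t-1\le2e^8y\,t\,r^{-t}. \tag{21}
$$

Suppose that $1-\alpha\le\delta\le1/16$, and choose an even $t$ between $1/(8\delta)$ and $1/(4\delta)$. Then $T_t-1\ge\frac12$ by (20), and (21) gives $r^t\le e^8y/\delta$. In other words,

$$
\min(\gamma,\ln2)\le8\delta\left(8+\ln\frac y\delta\right). \tag{22}
$$

Together with (19) this proves (14). Together with (18) it gives $\gamma=O(N\beta^N)$ for fixed $p$.

**Lower bound for fixed $p$.** In the game, let $Z$ be the number of losers who stay. The next majority has size $M'=\max(Z,N-Z)$. We call a step modal if $Z=\lfloor(M+1)q\rfloor$. Such a step has probability at least $1/(N+1)$ and satisfies $|Z-qM|\le1$.

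The map $M\mapsto\max(qM,N-qM)$ fixes $M^*$ and has Lipschitz constant $q$. A modal step therefore obeys $|M'-M^*|\le q|M-M^*|+1$. After $t_0=\lceil\tau^{-1}\ln N\rceil$ modal steps from any state, $|M-M^*|\le1+1/p$.

Consider the modal path that starts at $M=n$, and call its end point $\hat M$. For large $N$ we have $ph>1$, so $|M-M^*|\le h$ implies $|N-Z-M^*|\le qh+1<h$. By induction, every step of this path changes the majority side. By reversibility, the reversed path from $\hat M$ to $n$ has probability at least $w(n)(N+1)^{-t_0}$.

From an arbitrary state, take $t_0$ modal steps, then one step with $Z=N-\hat M$, and then the reversed path. In the middle step $Z$ is within a bounded distance of its mean. By the local limit theorem, this step has probability at least $1/(N+1)$ for large $N$.

The last step has $Z=n-1$. Replacing it by $Z=n$ gives the same size $n$ with the opposite sign, and multiplies the probability by $(M-n+1)q/(np)\ge q/N$. So $K=\frac12$ is reached from every state in exactly $2t_0+1$ steps with probability at least

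$$
\eta=q\,w(n)\,(N+1)^{-2t_0-2}.
$$

Doeblin's bound gives $\rho^{2t_0+1}\le1-\eta$. Since $w(n)\ge\beta^N/(N+1)$, we obtain $\gamma\ge\beta^Ne^{-O(\ln^2N)}$. This completes the proof of (15).

**The optimal probability.** Every sequence $p_N$ has a subsequence along which $Np_N/2$ tends to some $x\in[0,\infty]$. By (13) and (14), $\gamma\to0$ if $x=0$ or $x=\infty$. Otherwise $\gamma$ tends to the function (12), whose only maximum is $\gamma(\pi)=\pi$. *Therefore*

$$
\lim_{N\to\infty}\ \sup_{0<p<1}\gamma=\pi, \tag{23}
$$

*and a sequence $p_N$ achieves $\gamma\to\pi$ if and only if $Np_N\to2\pi$.*

## VI. Concluding remarks

The result (12) complements the loss $\sigma^2=1+4x+4x^2/3$ of Ref. [2]. Below $x=\pi$, the players can buy faster relaxation with a larger loss. Above it, both quantities get worse. At the optimum $\sigma^2\approx26.7$ and $\rho=e^{-\pi}\approx0.043$.

The rate $\gamma$ describes the decay of stationary correlations and the final approach to equilibrium. It does not measure the initial drift from a strongly unbalanced state, which is the time considered in Ref. [5]. We have also not determined the exact order of $\gamma$ when $Np\to\infty$ and $p\to0$; the bound (14) is all that the optimization requires.

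In summary, the winning sides of this $N$-player game are a one-bit encoding of a single telegraph signal. For many players, the game forgets its past most quickly when, on average, $\pi$ of them change sides per round.
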